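# How Faithful Is the Smoothed Reference of a Spiking Network? Width-Free Hard–Soft Bounds, Sharp up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent guarantee for Online Training Through Time (OTTT) compares a hard-spiking network with a copy whose thresholds are smoothed at scale $\delta$. The comparison uses an amplification factor that, without contraction, is bounded only exponentially in the horizon $T$. We determine the best comparison that is independent of width, up to powers of $\log(1/\delta)$. The setting is feedforward leaky integrate-and-fire networks of fixed depth $N$, with subtractive reset, logistic smoothing and bounded weight operator norms. If the threshold-tail functional is at most linear in its scale, the worst mean-square output mismatch has order $\min\{1,(\delta T^{(3^N-1)/2})^{1/3^{N-1}}\}$. If instead the biases are independent with bounded densities, the worst expected mismatch has order $\min\{1,(\delta T^{2^N-1})^{1/2^{N-1}}\}$. The lower bounds hold for large $T$ and small $\delta$, with $\delta\le1/T$ in the second case, and use wide networks with designed time-varying inputs. The first law also gives a hard-risk transfer bound for Lipschitz losses. For $N\ge2$ and $\delta\le1/T$, an explicit training run attains it up to logarithms.

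## 1 Introduction

Spiking neural networks (SNNs) are usually trained with hard thresholds in the forward pass and smooth surrogate derivatives in the backward pass. OTTT does this with memory independent of the number of time steps (Xiao et al., 2022), which makes it attractive for long sequences.

Anonymous (2026), called *the source* below, bounds the hard-spike risk of OTTTA, the variant that updates once per sequence. The argument passes through a soft reference network. Its distance from the hard network is bounded by $\Lambda_\delta^2\mathcal T_\delta$, where $\mathcal T_\delta$ measures near-threshold activity and $\Lambda_\delta$ is an assumed amplification factor.

Two sufficient conditions for this assumption are given. One requires contraction, which fails for small $\delta$. The other yields a factor growing at least like $(c/\delta)^{T-1}$. Even if only an $O(\delta)$ fraction of the membrane potentials lie near threshold, the resulting estimate gets worse as the smoothing is removed. It is natural to ask whether the soft network approximates the hard one uniformly in width, and how small $\delta$ must then be.

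We show that a polynomially small $\delta$ suffices, and that the degree of the polynomial must be exponential in depth. The cause is the reset. A neuron that fires at every second step stores one bit in its phase. A single close threshold decision can reverse that bit permanently, and the next layer then has order $T$ opportunities to react to the error.

For feedforward networks with subtractive reset, logistic smoothing and bounded operator norms, our contributions are as follows.

- **A law under linear threshold tails.** We determine the worst hard–soft mismatch up to one logarithm. The critical scale is $\delta=T^{-(3^N-1)/2}$.
- **A law under random biases.** We bound the expected threshold-tail functional per node by $O(\delta\log^2(1/\delta))$, uniformly in the input and horizon. The critical scale becomes $\delta=T^{-(2^N-1)}$, again sharply up to logarithms.
- **Consequences for the OTTTA guarantee.** Under linear tails, we remove the amplification assumption and obtain a transfer term that is optimal up to logarithms for $N\ge2$ and $\delta\le1/T$. We also show that the source's optimization and variance terms are redundant when $\delta\le1/4$ and its Lipschitz assumption holds on all spike–margin arrays.

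## 2 Related Work

**Smoothed references for SNNs.** The source introduced the threshold-tail functional and combined it with biased stochastic descent (Ajalloeian & Stich, 2020). Nicholson (2026) measures substantial soft-to-hard accuracy losses and analyzes the soft network under contraction. Miñoza (2026) proves finite-horizon convergence of a different relaxation under a margin assumption. We assume neither contraction nor a minimum margin, and we give matching examples.

**Sensitivity of threshold networks.** A Gaussian sign layer turns a disagreement fraction $\varepsilon$ into one of order $\sqrt\varepsilon$ (Jonasson et al., 2023). Araya et al. (2025) bound the input sensitivity of Gaussian spiking classifiers, in an analysis stated for non-leaky neurons. They leave open whether their dependence on depth and horizon is intrinsic. Our perturbation and weight model differ from theirs. We use the known square-root mechanism and the cube-root conversion familiar from margin conditions in classification (Audibert & Tsybakov, 2007). The new points are the exact cost of the horizon in each layer and the fact that these costs can all occur in one network.

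**Dynamics of a single neuron.** Periodic responses of this neuron go back to Nagumo & Sato (1972), and Cessac (2008) relates sensitivity to distance from threshold. Nguyen et al. (2025) show that a statically driven neuron has only quadratically many spike patterns in $T$. Our anti-concentration lemma starts from a similar one-parameter ordering and removes the dependence on $T$ by a restart argument. Randomizing only the biases follows the idea of smoothed analysis (Spielman & Teng, 2004).

## 3 Preliminaries

Norms are Euclidean unless marked otherwise, and $L:=\log(1/\delta)$. For a sequence $v$, write $\widehat v[t]=\sum_{\tau=1}^t\lambda^{t-\tau}v[\tau]$. This filter has norm at most $1/(1-\lambda)$ on both $\ell_2$ and $\ell_\infty$.

### 3.1 Spiking Networks and the Discrete Objective

There are $N$ spiking layers. Each of them, and the input $s^0[t]=x[t]$, has width $n$. With leak $\lambda\in(0,1)$, threshold $1$ and zero initial state,

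$$u^l[t]=\lambda\big(u^l[t-1]-s^l[t-1]\big)+W^{l-1}s^{l-1}[t]+b^l,\qquad s^l[t]=h(r^l[t]),\tag{1}$$

where $r^l=u^l-1$ and $h(r)=\mathbf 1_{\{r>0\}}$. The unfolded network has $M=nNT$ spike nodes, and $W$ denotes all its parameters. For samples $\xi=(x,y)$, the hard risk is

$$F(W)=\mathbb E_\xi\,\frac1T\sum_t\ell(s^N[t],y).$$

### 3.2 Smoothed Analytical Reference

The soft network replaces $h$ by $h_\delta(r)=(1+e^{-r/\delta})^{-1}$, the smoothing used in the source's experiments. Its spikes, margins and risk are $s_\delta$, $r_\delta$ and $F_\delta$, and $g_\delta=h_\delta'$. The threshold-tail functional is evaluated on the hard margins:

$$\mathcal T_\gamma(W)=\mathbb E_\xi\sum_{i=1}^M\Psi(|r_i|/\gamma),\qquad \Psi(z)=\frac{2}{1+e^z}.$$

### 3.3 OTTTA and Its Existing Guarantee

The OTTT direction $G(s,r)$ backpropagates each instantaneous loss through the layers at the same time step, using $g_\delta(r)$ for spike derivatives. It multiplies the resulting errors by the presynaptic traces $\widehat s$ and sums over time. OTTTA subtracts $\eta G$, evaluated on the hard trajectory. Let $D_\delta^2$ be the mean squared difference between $G(s_\delta,r_\delta)$ and the true sample gradient of the soft loss.

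Besides smoothness of $F_\delta$ and bounded variance, the source assumes:

- **(Lipschitz)** $\|G(s,r)-G(s',r')\|\le L_{\rm OTTT}(\|s-s'\|+\|r-r'\|)$, and the sequence loss is $L_s$-Lipschitz in $s$.
- **(Amplification)** $\|s-s_\delta\|+\|r-r_\delta\|\le\Lambda_\delta\|h(r)-h_\delta(r)\|$.
- **(Restricted PL)** The iterates stay in a set $\mathcal U$ on which $F_\delta-F_\delta(W^\star)\le\|\nabla F_\delta\|^2/(2\mu)$, where $W^\star$ minimizes $F_\delta$ on $\mathcal U$.

For a sufficiently small step size and a uniformly chosen iterate $W_R$, its Theorem 1 states

$$\mathbb EF(W_R)-F(W^\star)\le\mathcal E_{\rm opt}+\mathcal E_{\rm var}+\frac3\mu\Big(L_{\rm OTTT}^2\Lambda_\delta^2\overline{\mathcal T}_\delta+\overline{D^2_\delta}\Big)+L_s\Lambda_\delta\Big(\overline{\mathcal T}_\delta^{1/2}+\mathcal T_\delta(W^\star)^{1/2}\Big).\tag{2}$$

Bars denote expected averages over the iterates, and the first two terms are nonnegative multiples of $1/\mu$. The amplification assumption enters the proof only through the source's Eq. (62):

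$$\mathbb E_\xi\big(\|s-s_\delta\|+\|r-r_\delta\|\big)^2\le\Lambda_\delta^2\mathcal T_\delta(W).\tag{3}$$

## 4 Assumptions and Mismatch Measure

### 4.1 Assumptions

We use Assumption I together with either II or III.

**Assumption I (Bounded weights).** $\|W^l\|_{\rm op}\le B$ for every $l$.

**Assumption II (Linear threshold tail).** $\mathcal T_\gamma(W)\le\kappa\gamma M$ for every $\gamma\ge\delta$.

This holds, for example, when the margins have uniformly bounded densities under the data distribution.

**Assumption III (Random biases).** The weights are fixed. The biases are independent of each other and of the data, and each has density at most $\kappa$.

### 4.2 The Mismatch Measure

The mismatch of layer $l$ is

$$\varepsilon_l=\frac1{nT}\,\mathbb E\sum_{t=1}^T\|s^l[t]-s^l_\delta[t]\|^2\in[0,1].$$

Under Assumption III, the expectation includes the biases. For $a\in\{2,3\}$, define

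$$\mathcal R_a=\min\Big\{1,\ \big(\delta\,T^{1+a+\dots+a^{N-1}}\big)^{1/a^{N-1}}\Big\}.$$

Before truncation at $1$, the first values are as follows.

| Depth | $\mathcal R_3$ | $\mathcal R_2$ |
|---|---|---|
| 1 | $\delta T$ | $\delta T$ |
| 2 | $\delta^{1/3}T^{4/3}$ | $\delta^{1/2}T^{3/2}$ |
| 3 | $\delta^{1/9}T^{13/9}$ | $\delta^{1/4}T^{7/4}$ |

## 5 Main Results

Fix $\lambda\in(0,1)$, $N\ge1$, $B\ge5$ and $\kappa\ge\kappa_0(\lambda)$, where $\kappa_0$ is a sufficiently large constant. The positive constants $c,C,\delta_0,T_0$ depend only on these four quantities. Suprema range over all widths, networks and data distributions satisfying the stated assumptions.

**Theorem 1 (Width-free hard–soft laws).** *Let $\delta\le\delta_0$ and $T\ge T_0$.*

*(a) Under Assumptions I and II,*
$$c\,\mathcal R_3\le\sup\varepsilon_N\le CL\,\mathcal R_3.$$

*(b) Under Assumptions I and III, $\mathbb E\mathcal T_\delta/M\le C\delta L^2$ and $\sup\varepsilon_N\le CL^4\mathcal R_2$. If also $\delta\le1/T$, then*
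$$\sup\varepsilon_N\ge cL^{-4}\mathcal R_2.$$

*The upper bounds hold for all $T\ge1$ and all $B,\kappa>0$. Each lower bound uses a single binary input sequence. In (a), width $O(T+1/\delta)$ suffices.*

Take $\delta=T^{-p}$ with $p\ge1$ and let $T\to\infty$. In (a), the worst mismatch tends to zero exactly when $p>(3^N-1)/2$. In (b), it decays polynomially exactly when $p>2^N-1$. For example, a three-layer network can have a per-node threshold tail of $O(T^{-13})$ while a constant fraction of its output spikes disagree with the soft reference.

Call a loss *normalized* if each $\ell(\cdot,y)$ is $1$-Lipschitz on $[0,1]^n$ for the norm $\|\cdot\|/\sqrt n$.

**Theorem 2 (Risk transfer).** *Let $\delta\le\delta_0$.*

*(a) Under Assumptions I and II, every normalized loss satisfies*
$$|F-F_\delta|\le C\sqrt{L\mathcal R_3}.$$
*If I and II hold at the iterates and at $W^\star$, then (2) holds without the amplification assumption, with every $\Lambda_\delta^2\mathcal T_\delta$ replaced by $CML\mathcal R_3$.*

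*(b) Let $N\ge2$ and $T_0\le T\le1/\delta$. There are a convex normalized loss, a one-point data distribution, a set $\mathcal U$ and points $W_0,W^\star\in\mathcal U$ with the following properties. On $\mathcal U$, Assumptions I and II hold and $F_\delta=D_\delta=0$. OTTTA started at $W_0$, with the deterministic surrogate and any $\eta\le1$, stays in $\mathcal U$ and satisfies*
$$F(W_k)-F(W^\star)\ge c\sqrt{\mathcal R_3}\qquad\text{for all }k\le\exp(c\delta^{-2/3}).$$

In (b) there is no sampling variance, and restricted PL holds for every $\mu$. All terms of (2) other than transfer can therefore be made arbitrarily small, and the transfer term must account for the whole excess risk.

The next observation shows that the approximation terms carry the content of (2).

**Proposition 1 (The optimization terms are redundant).** *Let $\delta\le1/4$. Suppose the assumptions of Section 3.3 hold on $\mathcal U$, with the Lipschitz bound on $G$ valid for all arrays in $[0,1]^M\times\mathbb R^M$. Then every $W\in\mathcal U$ satisfies*

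$$F(W)-F(W^\star)\le\frac2\mu\Big(L_{\rm OTTT}^2\Lambda_\delta^2\mathcal T_\delta(W)+D_\delta^2(W)\Big)+L_s\Lambda_\delta\Big(\mathcal T_\delta(W)^{1/2}+\mathcal T_\delta(W^\star)^{1/2}\Big).$$

Under this reading of the Lipschitz assumption, (2) holds for any sequence in $\mathcal U$, whichever algorithm produced it.

## 6 Mismatch Analysis: From One Neuron to the Network

This section proves the upper bounds from two lemmas and outlines the examples. Appendix A contains the remaining proofs.

### 6.1 Two Estimates for One Neuron

A neuron with synaptic current $I$ and bias $b$ has margin

$$r[t]=\widehat I[t]+\frac{1-\lambda^t}{1-\lambda}\,b-1-\sum_{\tau<t}\lambda^{t-\tau}s[\tau].\tag{4}$$

Let its soft copy receive the current $I_\delta$. Put $e=\widehat I_\delta-\widehat I$ and $\gamma_\delta=3\delta L$.

**Lemma 1 (Shadowing).** *Let $\delta\le\min\{1-\lambda,1/3\}$. If $|r[t]|\ge|e[t]|+\gamma_\delta$ for all $t$, then $|s_\delta[t]-s[t]|\le\delta^2$ for all $t$.*

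**Lemma 2 (Anti-concentration at threshold).** *For every fixed current, every $t$ and every $\gamma\in(0,1/2]$,*
$$\operatorname{Leb}\{b:|r[t]|\le\gamma\}\le C_\lambda\,\gamma\log^2(1/\gamma).$$

Because of the reset, $r[t]$ is neither continuous nor monotone in $b$. Lemma 2 is nevertheless uniform in $t$.

### 6.2 Propagation Through Layers

**Proposition 2.** *Let $\varepsilon_0=0$. Under Assumption I,*
$$\varepsilon_l\le KT\big(\varepsilon_{l-1}^{1/a}+\delta L\big),\tag{5}$$
*where $(a,K)=(3,C)$ under Assumption II and $(a,K)=(2,CL^2)$ under Assumption III.*

*Proof.* Call a neuron of layer $l$ *bad* if it violates the hypothesis of Lemma 1. Then $\varepsilon_l$ is at most $\delta^4$ plus the expected fraction of bad neurons. Assumption I and the filter bound give

$$\frac1{nT}\,\mathbb E\sum_{j,t}e_j[t]^2\le C\varepsilon_{l-1}.\tag{6}$$

Under Assumption II, fix $\gamma>0$. A bad neuron has $|r[t]|\le\gamma+\gamma_\delta$ or $|e[t]|>\gamma$ at some time. Since $\Psi(1)>1/2$, the expected fraction of the first kind is at most $2\kappa NT(\gamma+\gamma_\delta)$. By (6), that of the second kind is at most $CT\varepsilon_{l-1}/\gamma^2$. Take $\gamma=\varepsilon_{l-1}^{1/3}$, or let $\gamma\downarrow0$ if $\varepsilon_{l-1}=0$.

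Under Assumption III, condition on the data and the lower layers, which fixes $I$ and $e$. Lemma 2 gives

$$\mathbb P(|r_j[t]|\le z)\le CL^2z\qquad(z\ge\delta),\tag{7}$$

the case $z>1/2$ being trivial. Apply this with $z=|e_j[t]|+\gamma_\delta$ and sum over $t$. Then average over $j$, using (6) and Cauchy–Schwarz. ∎

We may take $K\ge1$. Set $Y_0=(\delta L)^a$ and $Y_l=2KT\,Y_{l-1}^{1/a}$. By induction, $Y_l\ge Y_0$ and $\varepsilon_l\le Y_l$. Hence

$$\varepsilon_N\le\big((2KT)^{1+a+\dots+a^{N-1}}\delta L\big)^{1/a^{N-1}}.$$

The resulting power of $L$ is at most $1$ for $a=3$ and at most $4$ for $a=2$. Together with $\varepsilon_N\le1$, this gives both mismatch upper bounds. Finally, (7) gives the tail bound in Theorem 1(b):

$$\mathbb E\Psi(|r|/\delta)\le2\int_0^\infty\mathbb P(|r|\le\delta z)e^{-z}\,dz\le C\delta L^2.$$

### 6.3 Attaining the Recursion

Both examples use neurons that fire at every second step. A *flip* pulse reverses the phase of such a neuron. A *probe* brings it close to threshold, so that the sign of a small input decides its subsequent phase. The layers are probed one after another.

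Suppose a fraction $p$ of one layer has opposite hard and soft phases. In the first example, flips arrange these errors into successive rows of a Hadamard matrix. At each of order $T$ times, the whole error is directed onto a fresh group in the next layer. That group has relative size and margin of order $p^{1/3}$, so $p$ becomes $Tp^{1/3}$.

Random biases prevent this tuning of margins. In the second example, a sequence of probes makes each neuron's final phase a square wave in its input, with nearly $T$ jumps. Gaussian weights shift that input by about $\sqrt p$, so $p$ becomes about $T\sqrt p$.

## 7 Discussion and Limitations

The source's experiments track $\mathcal T_\delta/M$. Theorem 1 shows that this diagnostic can be very small while the two trajectories are far apart, even after the biases are randomized.

The lower bounds concern guarantees that are uniform in width and input. At width $n$, Assumptions I and II also give $\varepsilon_N\le CnT\delta L$ (Appendix A.1), so the critical scales require wide networks. The examples use designed event sequences, and we do not determine the law for static inputs. The constants make no prediction at the experimental value $\delta=1/4$.

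The run in Theorem 2(b) stays on a plateau. It shows that the transfer term is necessary, but does not describe typical training. We also do not show that the gradient-bias terms in (2) vanish, since $L_{\rm OTTT}$ and $D_\delta$ depend on $\delta$. The exact logarithmic factors remain open.

## 8 Conclusion

For the networks studied here, exponential amplification in time can be replaced by a polynomial width-free bound. The required smoothing scale is $T^{-(3^N-1)/2}$ under linear threshold tails and $T^{-(2^N-1)}$ under random biases, up to logarithms. Explicit examples show that neither exponent can be improved.

## References

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Anonymous. How reliable is Online Training Through Time? A convergence and diagnostic framework for spiking neural networks. Submission to ICLR 2027, 2026.

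E. Araya, M. Datres and G. Kutyniok. Random spiking neural networks are stable and spectrally simple. arXiv:2511.00904, 2025.

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35, 2007.

B. Cessac. A discrete time neural network model with spiking neurons: rigorous results on the spontaneous dynamics. *Journal of Mathematical Biology*, 56, 2008.

J. Jonasson, J. E. Steif and O. Zetterqvist. Noise sensitivity and stability of deep neural networks for binary classification. arXiv:2308.09374, 2023.

J. M. A. Miñoza. UltraLIF: fully differentiable spiking neural networks via ultradiscretization and max-plus algebra. arXiv:2602.11206, 2026.

J. Nagumo and S. Sato. On a response characteristic of a mathematical neuron model. *Kybernetik*, 10, 1972.

D. A. Nguyen, E. Araya, A. Fono and G. Kutyniok. Time to spike? Understanding the representational power of spiking neural networks in discrete time. arXiv:2505.18023, 2025.

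M. Nicholson. Sharpness aware surrogate training for spiking neural networks. arXiv:2603.18039, 2026.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 51, 2004.

M. Xiao, Q. Meng, Z. Zhang, D. He and Z. Lin. Online training through time for spiking neural networks. *NeurIPS*, 2022.

## A Additional Theory and Proofs

Throughout, $\delta_0$ is decreased and $T_0$ increased finitely many times.

### A.1 The One-Neuron Estimates

**Proof of Lemma 1.** Suppose the claim holds before time $t$. By (4),

$$|r_\delta[t]-r[t]|\le|e[t]|+\frac{\delta^2}{1-\lambda}\le|e[t]|+\delta L.$$

Thus $r_\delta[t]$ has the sign of $r[t]$ and magnitude at least $2\delta L$. The spike error at time $t$ is at most $e^{-2L}=\delta^2$. ∎

This also gives the finite-width bound in Section 7. We may assume $n\delta\le1$. Spike errors of at most $\delta^2$ in one layer then cause $|e|\le C\sqrt n\,\delta^2\le C\delta$ in the next. So Lemma 1 applies to all layers unless some margin is below $C\delta L$ in magnitude. Under Assumption II, that event has probability at most $CnT\delta L$.

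**Proof of Lemma 2.** *Step 1: short trajectories.* Consider any family of the form

$$r[i]=A_ib+J_i-\sum_{\tau<i}\lambda^{i-\tau}s[\tau],\qquad s[i]=h(r[i]),\qquad 1\le i\le j,\tag{8}$$

where $A_i\ge1$ and $J_i$ do not depend on $b$. With the counts $S_i=s[1]+\dots+s[i]$, summation by parts gives

$$r[i]=A_ib+J_i-\lambda S_{i-1}+(1-\lambda)\sum_{\tau\le i-2}\lambda^{i-1-\tau}S_\tau.$$

Let $b'\ge b$, and suppose $S'_\tau\ge S_\tau$ for all $\tau<i$. If $S'_{i-1}>S_{i-1}$, then $S'_i\ge S_i$. Otherwise the formula gives $r'[i]-r[i]\ge b'-b$, and again $S_i'\ge S_i$. So all counts are nondecreasing in $b$.

It follows that $r'[j]-r[j]\ge b'-b$ on each level set of $S_{j-1}$. There are at most $j$ level sets, so

$$\operatorname{Leb}\{b:|r[j]|\le\gamma\}\le2j\gamma\qquad\text{for every }\gamma>0.\tag{9}$$

*Step 2: restarting.* Let $k=\lceil\log(1/\gamma)/\log(1/\lambda)\rceil$. If $t\le k$, use (9). Otherwise put $t_0=t-k$ and fix $b$ with $|r[t]|\le\gamma$. Spikes up to $t_0$ affect later margins only through

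$$y_0=\sum_{\tau\le t_0}\lambda^{t_0-\tau}s[\tau]\in[0,1/(1-\lambda)].$$

Replace $y_0$ by $y\in[0,y_0]$ while keeping the later spikes. The margins become

$$r_y[i]=r[i]+\lambda^{i-t_0}(y_0-y),\qquad t_0<i\le t.$$

Let $y^*$ be the smallest $y$ for which $s[i]=h(r_y[i])$ for all $t_0<i<t$. It exists because lowering $y$ can violate only the closed constraints $r_y[i]\le0$. Since $\lambda^k\le\gamma$, we have $|r_{y^*}[t]|\le2\gamma/(1-\lambda)$.

If $y^*=0$, then $r_{y^*}$ is the trajectory obtained from (4) by deleting all spikes up to $t_0$. If $y^*>0$, then $r_{y^*}[i]=0$ for some $t_0<i<t$. From that time on, $r_{y^*}$ is the trajectory restarted from $u[i]=1$, $s[i]=0$.

These alternatives give $k$ families of the form (8), each of length at most $k$. The list of families does not depend on $b$. By (9), the required measure is at most $4k^2\gamma/(1-\lambda)$. ∎

### A.2 Storing a Bit in the Firing Phase

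Center the spikes and the drive by setting $\sigma=s-\frac12$ and $f=I+b-1+\frac\lambda2$. Both hard and soft neurons then obey

$$r[t]=q[t]+f[t],\qquad q[t+1]=\lambda(r[t]-\sigma[t]),\qquad q[1]=-\lambda/2.\tag{10}$$

Put $\rho=\lambda/(2+2\lambda)$ and $\zeta=(1-\lambda)\rho/2$. A *schedule* is a drive $\bar f$ made of:

- *idle steps*, with drive $0$;
- *flips*, single steps with drive $-\frac12$;
- *probes*, pairs of steps with drives $\rho$ and $\zeta$.

Every flip and probe is preceded by at least $Q$ idle steps.

A *nominal run* $(\bar q,\bar r,\bar\sigma)$ solves (10) with drive $\bar f$ and $\bar\sigma=\frac12\operatorname{sgn}\bar r$, with one exception. If $\bar q<0$ at the first step of a probe, that step is a *test*. There we allow any *outcome* $\bar\sigma\in\{-\frac12,0,\frac12\}$, and call the outcome $\frac12$ a *success*. The *phase* is $\pi[t]=(-1)^t\operatorname{sgn}\bar q[t]$, which starts at $+1$.

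**Lemma 3.** *There are $\nu\in(0,(1-\lambda)/4]$ and $Q_0$, depending only on $\lambda$, such that the following holds for $Q\ge Q_0$. Every nominal run has $|\bar r|\le\lambda^Q$ at tests and $|\bar r|\ge2\nu$ elsewhere. Idle steps preserve the phase and flips reverse it. A probe reverses it exactly when it contains a success.*

*Proof.* For $0<|\bar q|\le\lambda/2$, an idle step reverses the sign of $\bar q$ and maps its magnitude to

$$\lambda(\tfrac12-|\bar q|)\in[\lambda(1-\lambda)/2,\ \lambda/2].$$

This map contracts towards $\rho$ at rate $\lambda$. Every flip or probe therefore starts with $\big||\bar q|-\rho\big|\le\lambda^Q$.

A flip has margin at most $-(1-\lambda)/2$ and sends $\bar q$ to $\lambda\bar q$. This reverses the phase.

For a probe, first suppose $|\bar q|=\rho$ exactly. If $\bar q=\rho$, its two margins are $2\rho$ and $-\zeta$. If $\bar q=-\rho$, they are $0$ and $\zeta-\lambda\bar\sigma$, and the latter is negative exactly for a success. In every case the second margin $z$ satisfies $0<|z|<\frac12$, and the next state is $-\lambda(\frac12-|z|)\operatorname{sgn}z$. This gives the stated phases and restores $0<|\bar q|\le\lambda/2$.

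Only finitely many strict inequalities were used for the probe. They persist, with a uniform margin, when $\lambda^Q$ is small. ∎

Now give a neuron the drive $\bar f+v$, where $|\widehat v|\le\nu$. At a test, call $X=\bar r+\widehat v$ the *test value*. It depends on the earlier outcomes.

**Lemma 4.** *Let $Q\ge Q_0$ and $\delta\le\delta_0$.*

*(i) A hard neuron follows exactly the nominal run with outcome $\frac12$ when $X>0$ and $-\frac12$ otherwise. Its margin is $X$ at tests and has magnitude at least $\nu$ elsewhere.*

*(ii) A soft neuron follows the run given by the same rule to within $\delta^2$, provided all its test values satisfy $|X|\ge\gamma_\delta$.*

*(iii) In (ii), one test may instead have $|X|\le\nu\delta$ and be assigned outcome $0$. The conclusion holds at all other steps, provided later tests satisfy $|X|\ge\gamma_\delta+\lambda^Q$.*

*Proof.* Use induction and the identity

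$$r[t]=\bar r[t]+\widehat v[t]-\sum_{\tau<t}\lambda^{t-\tau}(\sigma[\tau]-\bar\sigma[\tau]).$$

Part (i) is immediate, and (ii) follows as in Lemma 1. At the exceptional test in (iii), $|r|\le\nu\delta+\delta^2/(1-\lambda)\le2\nu\delta$, so $|\sigma|\le\nu/2$. This error changes later margins by at most $\nu/2$, and margins at later tests by at most $\lambda^Q$. Since $\nu/2\ge\gamma_\delta$, the induction continues. ∎

Suppose a neuron follows a run in this sense, $t$ is odd, and the last $Q$ steps up to $t$ are idle with phase $\pi$. Summing the alternating series, and enlarging $Q_0$ if needed, gives

$$-\pi\,\widehat\sigma[t]=\frac1{2(1+\lambda)}+O(\lambda^Q+\delta^2)\in[1/5,\,1].\tag{11}$$

**Delivering the schedules.** A *relay* has weight $1$ from one binary line $s_{\rm in}$ and bias $(1-\lambda)(\frac12+\omega)$, where $|\omega|\le\frac14$. By induction,

$$u[t]=(\tfrac12+\omega)(1-\lambda^t)+s_{\rm in}[t].$$

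It therefore copies the line without delay and with margin at least $(1-\lambda)/4$. By Lemma 1, soft relays along a chain have error at most $\delta^2$.

Take $n=5Nn_0$. Each layer has at most $n_0$ *core* neurons. All other neurons are relays, and unused relays receive zero. This width suffices to deliver $4n_0$ prescribed binary input lines to each layer and to relay another $n_0$ lines to the output.

Each core neuron receives its schedule on three private lines, with weights $\rho$, $\zeta$ and $-\frac12$. Its bias cancels the constant in $f$ and centers the spikes it receives from the preceding core.

In both constructions, the control weights have operator norm and absolute row sums at most $2$. Thus the soft control drives have error at most $2\delta^2$, and they are exact in layer 1. The core-to-core weights will have norm at most $\sqrt2$. Including the relays, $\|W^l\|_{\rm op}\le3+\sqrt2<5$.

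Probes in layer $l$ start at the odd times

$$t_{l,i}=1+4Q\big((l-1)(m+1)+i\big),\qquad 1\le i\le m.$$

Such a probe contains a test exactly when the phase is $+1$. We require

$$4QN(m+1)\le T/2,\tag{12}$$

so that all core neurons are idle during the second half of the sequence.

### A.3 The Lower Bound in Theorem 1(a)

**Construction.** Fix $Q\ge Q_0$ with $\lambda^Q\le\nu/4$. Let $m$ be the largest power of two satisfying (12), so that $m\ge cT$. Let $H$ be an $m\times m$ Hadamard matrix. With $p_*=(\nu(1-\lambda)/8)^3$, define

$$p_1=\min\{p_*,m\delta\},\qquad \gamma_l=p_{l-1}^{1/3},\qquad p_l=\min\{p_*,m\gamma_l\}\quad(l\ge2).$$

The sequence $p_l$ is nondecreasing, $\gamma_l\ge\delta^{1/3}$, and $p_N\ge c\mathcal R_3$.

Take $n_0=\lceil m/p_1\rceil=O(T+1/\delta)$. The core of layer $l$ consists of $m$ groups of $d_l=\lceil p_ln_0/m\rceil$ neurons each. Then

$$p_ln_0\le md_l\le2p_ln_0\le n_0.$$

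Group $i$ has one probe, at $t_{l,i}$, and is idle before it. This probe therefore contains a test. Adjust its first weight by at most $\lambda^Q$ to cancel $\bar r[t_{l,i}]$. In layer 1, add a further $\nu\delta/2$.

For $l<N$, group $i$ afterwards receives flips at some of the times $t_{l+1,k}-2Q$. Choose them so that, if its test succeeded, its phase at $t_{l+1,k}$ is $-H_{ki}$.

For $l\ge2$, the weight from each neuron in group $i$ of layer $l-1$ to each neuron in group $k$ of layer $l$ is $\gamma_lH_{ki}/(md_{l-1})$. The squared operator norm of this block is

$$\frac{\gamma_l^2d_l}{md_{l-1}}\le\frac{2\gamma_l^2p_l}{mp_{l-1}}\le2.$$

The filtered core input is at most $\gamma_l/(2-2\lambda)\le\nu/16$. Including the probe adjustments and control errors, $|\widehat v|\le\nu/2$ in both networks.

**Opposite phases.** We claim that every hard test succeeds and no soft test does. In layer 1 the test value is $\nu\delta/2$, so Lemma 4(i) and (iii) apply.

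Suppose the claim holds in layer $l-1$. At time $t_{l,k}$, its group $i$ has hard phase $-H_{ki}$ and soft phase $H_{ki}$. By (11), the hard test value of group $k$ in layer $l$ is

$$\frac{\gamma_l}m\sum_iH_{ki}\,\widehat\sigma_i[t_{l,k}]\in[\gamma_l/5,\gamma_l].$$

The soft test value lies in $[-\gamma_l,-\gamma_l/5]$, up to an error $O(\delta^2)$. Since $\gamma_l\ge\delta^{1/3}$ is much larger than $\gamma_\delta$, Lemma 4 proves the claim.

All output core neurons thus have opposite phases throughout the second half of the sequence. Hence $\varepsilon_N\ge cp_N\ge c\mathcal R_3$.

**Threshold tail.** Since $\Psi(z)\le2e^{-z}\le1/z$, we have $\mathcal T_\gamma\le\gamma\sum_i|r_i|^{-1}$ for every $\gamma>0$. Nodes other than tests contribute at most $M/\nu$ to this sum. Tests contribute at most $4p_1n_0/(\nu\delta)\le4mn_0/\nu$ in layer 1, and at most $10p_ln_0/\gamma_l\le10mn_0$ in each later layer. Assumption II therefore holds with a constant depending only on $\lambda$. ∎

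### A.4 The Lower Bound in Theorem 1(b)

**Parameters.** Put $\alpha=\nu/8$ and $\Delta=\alpha/(2m)$. Let $Q=\lceil C_0\log(2m)\rceil$, where $C_0$ ensures $Q\ge Q_0$ and $\lambda^Q\le\Delta/50$. Choose the largest integer $m$ satisfying (12) and $m^{2^N-1}\delta L^2\le1$. Since $\log T\le L$,

$$m\ge c\min\{(\delta L^2)^{-1/(2^N-1)},\,T/L\}.$$

Define $w_l=(m^{2^l-1}\delta L^2)^{2^{1-l}}$. Then $\delta L^2\le w_l\le1$ and $w_N\ge c\mathcal R_2/L^2$. For $2\le l\le N$,

$$w_l=m\sqrt{w_{l-1}},\qquad w_{l-1}\le m^{-2}.\tag{13}$$

**Construction.** Each core has $n_0$ neurons, where $n_0$ is a large multiple of $m$. Add $(1-\lambda)\omega$ to every bias, with the $\omega$ independent and uniform on $[-\alpha,\alpha]$. Assumption III then holds.

Every core neuron of layer $l$ has a probe at each $t_{l,i}$ and a flip at each $t_{l,i}+2Q$. It also receives the drive $-i\Delta$ at $t_{l,i}$. To supply this drive, use $n_0$ shared lines of weight $-\alpha/(2n_0)$, of which $in_0/m$ fire at that time.

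For now, draw the core-to-core weights independently from $\mathcal N(0,1/(L^2n_0))$. We fix them at the end.

Call a core neuron *aligned* if its hard and soft copies follow the same nominal run. Call it *opposed* if they follow nominal runs with different final phases. We prove the following by induction on $l$.

> With probability tending to one as $n_0\to\infty$, at most a fraction $w_l$ of core $l$ is not aligned, and at least a fraction $cw_l/L^2$ is opposed.

**One neuron.** Let $Z[t]$ and $Z'[t]$ be its filtered hard and soft inputs from the preceding core. Write $Z_i,Z_i'$ for their values at $t_{l,i}$. Let $\mathcal G$ be the event that

$$|Z[t]|,|Z'[t]|\le\alpha/4\ \text{ for all }t,\qquad |Z_i-Z_1|,|Z'_i-Z_1|\le\Delta/10\ \text{ for all }i.$$

This event is independent of the neuron's $\omega$. On $\mathcal G$, both copies have $|\widehat v|\le\nu$. Whatever the earlier outcomes, a hard test at probe $i$ has value $\omega+Z_i-i\Delta$, up to an error $2\lambda^Q$. A soft test has the same form, with $Z_i'$ and a further error $O(\delta^2)$. Both values are therefore within $3\Delta/20$ of $\omega+Z_1-i\Delta$.

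Consider the disjoint intervals

$$J_i=\{\omega:|\omega+Z_1-i\Delta|<\Delta/2\}\subset[-\alpha,\alpha].$$

For $\omega\notin J_i$, a test at probe $i$ has the same sign in both copies. Its magnitude is at least $7\Delta/20\ge\gamma_\delta+\lambda^Q$, because $m\delta L^2\le1$. In particular, the neuron is aligned when $\omega$ lies in none of the intervals.

Now let $\omega\in J_i$. A success followed by a flip restores phase $+1$. Thus probes $1,\dots,i-1$ all succeed, and probe $i$ contains a test. No later probe succeeds. The final phase is $(-1)^{m+i}$ if probe $i$ succeeds, and the opposite otherwise.

On $J_i$, the hard value $X(\omega)$ of this test is affine, with slope $1-\lambda^{t_{l,i}}\in[\frac12,1]$. The soft value is $X(\omega)+Z'_i-Z_i+O(\delta^2)$. Both $X$ and $X+Z_i'-Z_i$ change sign within $J_i$.

Whenever $|X+Z_i'-Z_i|\ge2\gamma_\delta$, Lemma 4 applies. The neuron is then opposed between the two zeros and aligned outside them. On $\mathcal G$, this gives

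$$\mathbb P_\omega(\text{opposed})\ge\frac1{2\alpha}\sum_{i=1}^m\big(|Z_i-Z_i'|-2\gamma_\delta\big),\tag{14}$$

$$\mathbb P_\omega(\text{not aligned})\le\frac1{\alpha}\sum_{i=1}^m\big(|Z_i-Z_i'|+4\gamma_\delta\big).\tag{15}$$

**First layer.** Here $Z=Z'=0$ and the controls are exact. By (15), the probability of not being aligned is at most $Cm\delta L\le w_1/2$. By Lemma 4(iii), the neuron is opposed whenever $\omega\in J_i$ and $0<X(\omega)\le\nu\delta$. The union of these events has probability at least $cm\delta=cw_1/L^2$.

**Later layers.** Condition on lower layers satisfying the induction claim. The variables $Z[t],Z'[t]$ are jointly centered Gaussian. The variance of any linear combination is $L^{-2}$ times the mean square, over the preceding core, of the corresponding combination of traces $\widehat\sigma$.

All traces are bounded. Aligned neurons have hard and soft traces within $O(\delta^2)$ of each other. By (11), their traces at the times $t_{l,i}$ vary by $O(1/m)$. Also by (11), opposed neurons have hard and soft traces at least $2/5$ apart at those times. With (13), we obtain

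$$\operatorname{sd}Z[t],\ \operatorname{sd}Z'[t]\le\frac CL,\qquad \operatorname{sd}(Z_i-Z_1),\ \operatorname{sd}(Z_i'-Z_1)\le\frac C{mL},$$

$$\frac{c\sqrt{w_{l-1}}}{L^2}\le\operatorname{sd}(Z_i-Z_i')\le\frac{C\sqrt{w_{l-1}}}L.$$

A Gaussian tail bound gives $\mathbb P(\mathcal G^c)\le8Te^{-cL^2}\le\delta$. By Cauchy–Schwarz,

$$\mathbb E\big[|Z_i-Z_i'|\mathbf 1_{\mathcal G}\big]\ge\big(\sqrt{2/\pi}-\sqrt\delta\big)\operatorname{sd}(Z_i-Z_i').$$

Since $w_{l-1}\ge\delta$, the term $\gamma_\delta$ is negligible beside $\sqrt{w_{l-1}}/L^2$. Averaging (14) and (15) now gives

$$\mathbb P(\text{opposed})\ge cw_l/L^2,\qquad \mathbb P(\text{not aligned})\le\delta+Cw_l/L\le w_l/2.$$

In every layer, including the first, the core neurons are independent given the lower layers. Hoeffding's inequality turns these probability bounds into the claimed bounds on fractions. This completes the induction.

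**Fixing the weights.** With probability tending to one, every Gaussian block has operator norm at most $3/L\le\sqrt2$. For large $n_0$, this event and the induction claim hold together with probability at least $1/2$. When they do, the output mismatch is at least $cw_N/L^2$.

By Fubini's theorem, some fixed weights satisfying Assumption I have expected mismatch over the biases at least $cw_N/L^2\ge c\mathcal R_2/L^4$. ∎

### A.5 Proof of Theorem 2

**(a)** For a normalized loss, Cauchy–Schwarz gives $|F-F_\delta|\le\sqrt{\varepsilon_N}$, and Theorem 1(a) applies. Next, (4) gives

$$\|r-r_\delta\|\le\frac{B+1}{1-\lambda}\|s-s_\delta\|.$$

The rate $\mathcal R_3$ is nondecreasing in depth. Summing the mismatch bounds over layers therefore bounds the left side of (3) by $CML\mathcal R_3$. Use this estimate in place of (3) in the source's proof.

**(b)** Start from the network of Appendix A.3, and let $S$ be its output core. Since $N\ge2$, each soft neuron $j\in S$ follows a binary nominal spike train to within $\delta^2$. Send that train through relays to a separate output neuron $j'$. Call the resulting parameters $W_0$, and define

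$$\ell(s)=\frac1{3\sqrt{n|S|}}\sum_{j\in S}\Big(|s_j-s_{j'}|-\frac14\Big)_+^2.$$

This loss is convex and normalized, and its gradient is Lipschitz. It vanishes, together with its gradient, along the soft trajectory. Along the hard trajectory, every pair disagrees during the second half of the sequence. Thus

$$F_\delta(W_0)=D_\delta(W_0)=0,\qquad F(W_0)\ge c\sqrt{|S|/n}\ge c\sqrt{\mathcal R_3}.$$

Let $\mathcal B$ be the box of entrywise radius $\delta^2/(n+1)$ around $W_0$. Within it, each neuron receives an additional current of at most $\delta^2$. All inequalities in Appendix A.3 tolerate this: the first-layer test values become $\nu\delta/2+O(\delta^2)$, and the other test values have magnitude at least $\gamma_l/6$. So the displayed conclusions and Assumptions I and II hold throughout $\mathcal B$.

Obtain $W^\star$ from $W_0$ by lowering the first probe weight of each output core neuron by $2\gamma_N\le\nu/4$. Both its hard and soft tests then fail, with margin at least $\gamma_N$. Hence $F(W^\star)=F_\delta(W^\star)=D_\delta(W^\star)=0$, and both assumptions still hold. Put $\mathcal U=\mathcal B\cup\{W^\star\}$.

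On $\mathcal B$, every hard output margin has magnitude at least $\delta^{1/3}/6$. Each backward signal contains an output factor $g_\delta(r^N)$, and each further layer multiplies its norm by at most $5/(4\delta)$. Traces are bounded by $1/(1-\lambda)$. Every entry of the OTTT direction is therefore at most

$$C\delta^{-N}\exp(-\delta^{-2/3}/6)$$

in magnitude. Since $T\le1/\delta$, we have $n\le C/\delta$, so the box has radius at least $c\delta^3$. For $\eta\le1$, the iterates stay in it for $\exp(c\delta^{-2/3})$ steps. ∎

### A.6 Proof of Proposition 1

Fix the parameters, the sample, the hard spikes and the margins below the output layer. The OTTT direction then has the form $G=A\,g_\delta(r^N)$, where the matrix $A$ does not depend on $r^N$.

Set every output margin to a point where $|g_\delta'|$ takes its maximum $1/(6\sqrt3\,\delta^2)$. Differentiating there and using the Lipschitz assumption gives

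$$\|A\|_{\rm op}^2\le108\,\delta^4L_{\rm OTTT}^2.$$

With $z=\Psi(|r|/\delta)/2$, we have $g_\delta(r)^2=z^2(1-z)^2/\delta^2\le4z/(27\delta^2)$. On the hard trajectory, it follows that

$$\mathbb E_\xi\|G\|^2\le8\delta^2L_{\rm OTTT}^2\mathcal T_\delta.\tag{16}$$

Since $h_\delta$ is $1/(4\delta)$-Lipschitz and $\delta\le1/4$,

$$0<\|h(r)-h_\delta(r)\|\le\frac{\|s-s_\delta\|+\|r-r_\delta\|}{4\delta}.$$

The amplification assumption therefore forces $\Lambda_\delta\ge4\delta$. Compare $\nabla F_\delta$ first with the mean soft OTTT direction and then with the mean hard one. Equations (3) and (16) give

$$\|\nabla F_\delta\|\le(1+2^{-1/2})L_{\rm OTTT}\Lambda_\delta\sqrt{\mathcal T_\delta}+D_\delta.$$

Because $(1+2^{-1/2})^2+1<4$, Cauchy–Schwarz and restricted PL imply

$$F_\delta(W)-F_\delta(W^\star)\le\frac2\mu\big(L_{\rm OTTT}^2\Lambda_\delta^2\mathcal T_\delta(W)+D_\delta^2(W)\big).$$

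Finally, (3) gives $|F-F_\delta|\le L_s\Lambda_\delta\sqrt{\mathcal T_\delta}$. Applying this at $W$ and at $W^\star$ completes the proof. ∎
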